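# Approximating single-spike neurons with few multi-spike neurons: a logarithmic and a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons that keep spiking does it take to imitate one that spikes once? Dold and Petersen showed that about $6N/\pi^2$ suffice, where $N$ is the maximum number of spikes, by cancelling every surplus spike exactly. We determine the cost when a small fixed error is allowed. It is $N^{1/2+o(1)}$ if the imitating neurons must respect the same limit of $N$ spikes. It is of order $\log N$ if they may exceed this limit by a sufficiently large constant factor. The upper bounds hold for whole feedforward networks with stable threshold crossings, without extra layers or larger weights. The matching lower bounds hold for a single layer with linear readout, whatever its weights, delays and thresholds. The exponent $1/2$ is the real part of the non-trivial zeros of the zeta function: the square-root upper bound uses the recently proved Riemann hypothesis, and also implies it.

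## 1 Introduction

Is it expensive to build a single spike out of neurons that cannot stop spiking? The question arises in the transference principle of Dold and Petersen [1], which carries approximation results for single-spike neural networks (NNs), such as [2–4], over to multi-spike NNs. They replace a single-spike neuron of threshold $\vartheta$ by multi-spike copies with thresholds $k\vartheta$, and weight the output of the $k$th copy by the Möbius function $\mu(k)$. All spikes but the first then cancel. If neurons spike at most $N$ times, this takes one neuron for each square-free $k\le N$. To our knowledge, this linear bound is the best published one.

The cancellation in [1] is exact, although the principle is about approximation. We show that a small tolerance in both amplitude and threshold changes the order of the cost. Informally, Theorems 1 and 2 say the following for every sufficiently small error.

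1. If the spike limit may be raised by a constant factor depending on the error, then $O(\log N)$ multi-spike neurons per single-spike neuron suffice, and this is optimal.
2. If the spike limit is kept, then $N^{1/2+o(1)}$ neurons suffice, and this is optimal.

The problem is one of approximating a step by dilated floor functions. Such approximations go back to Chebyshev; see Diamond and Erdős [5]. The criteria of Nyman, Beurling and Báez-Duarte [6, 7] link their existence in a weighted $L^2$ norm to the Riemann hypothesis, and Darses and Hillion [8] study random dilations in that setting. Bell and Bober [9] bound from above the number of terms in bounded sums of floor functions with coefficients $\pm1$. We ask instead for the least number of terms, with real dilations and coefficients, that gives uniform accuracy on $[0,N]$.

Several of our tools are borrowed. Lemma 1 is the sampling method of Maurey and Barron [10], stratified as in Makovoz [11]. Lemma 2 is a smoothed form of Davenport's expansion of the sine in sawtooth functions [12]. Testing against a zero of the zeta function is Beurling's argument [6]. That argument only shows that the weights have a large sum, so the main new step is to show that few neurons cannot carry a large total weight (Lemma 3). Its proof draws on the halving algorithm [13] and on Razborov's encoding proof of the switching lemma [14]. Related questions on sparse Möbius inversion appear in [15] and, for Boolean functions, in [16, Section 6.3].

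Section 2 fixes the assumptions, Section 3 states and proves the results, and Section 4 discusses their scope.

## 2 Background

### 2.1 Learning task

Time runs over a finite interval $[0,T]$. As in [1], a spike train is a finite non-decreasing sequence of times. We identify it with its counting function $S(t)$, the number of spikes up to time $t$. A network maps a tuple of spike trains to a tuple of functions on $[0,T]$, and a decoder $D$ maps these to a vector.

We compare outputs in the $L^1[0,T]$ norm, taking the maximum over channels. For two single spikes, this is the difference of their times. Common decoders are Lipschitz in this norm. Examples are the latency $\int_0^T(1-S)\,dt$ and the mean or maximum potential of a non-spiking readout neuron.

### 2.2 Spiking neuron models

We use threshold neurons with current-based input, in which each spike lowers the potential by a lasting offset equal to the threshold [1, Section 2.2]. Let $\kappa$ be a Lipschitz response kernel that vanishes on $(-\infty,0]$. Presynaptic trains $S_j$, with weights $w_j$ and delays $d_j\ge0$, produce the potential without resets

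$$U(t)=\sum_j w_j\int_{[0,T]}\kappa(t-d_j-s)\,dS_j(s)=\sum_j w_j\int_0^T\kappa'(t-d_j-s)\,S_j(s)\,ds. \tag{1}$$

This includes the non-leaky integrate-and-fire model with exponential synapses and the spike response model with $\kappa(t)=t_+=\max(t,0)$.

The *drive* of a neuron with threshold $\vartheta>0$ is $X(t)=\max_{0\le s\le t}U(s)/\vartheta$. With $H=\mathbf 1_{[1,\infty)}$, a single-spike neuron has counting function $H(X(t))$. A multi-spike neuron with the same input and threshold $\theta\vartheta$ emits its $k$th spike when $U$ first reaches $k\theta\vartheta$. Its counting function is therefore $\lfloor X(t)/\theta\rfloor$.

A *population* consists of $m$ such neurons, with relative thresholds $\theta_j>0$ and weight factors $c_j\in\mathbb R$. It acts on postsynaptic neurons through $G(X(t))$, where

$$G(x)=\sum_{j=1}^m c_j\lfloor x/\theta_j\rfloor. \tag{2}$$

We call $G$ an *$(N,\epsilon)$-emulator* if

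$$H\big(x/(1+\epsilon)\big)-\epsilon\le G(x)\le H(x)+\epsilon\qquad(0\le x\le N). \tag{3}$$

Up to $\epsilon$, its output thus lies between those of single-spike neurons with thresholds $\vartheta$ and $(1+\epsilon)\vartheta$. Let $m_\lambda(N,\epsilon)$ be the least size of an emulator with all $\theta_j\ge\lambda$. The case $\lambda=0$ is unrestricted, while $\lambda=1$ means that no threshold is lowered, as in [1].

### 2.3 Network architectures

Networks are layered and feedforward, with skip connections and delays allowed. Each connection is a single synapse, and all neurons start at rest. A single-spike NN $\Phi$ outputs the counting functions of its last layer. A multi-spike NN $\Psi$ outputs linear combinations of the counting functions of its last layer.

The *gain* of $\Phi$ is $\Lambda=\operatorname{Lip}(\kappa)\max_i\vartheta_i^{-1}\sum_j|w_{ij}|$. Here $j$ runs over the neurons presynaptic to $i$, not counting input channels.

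### 2.4 Bounded number of spikes and stability

Let $\Omega$ be a set of inputs. We write $\Omega_N$ for those inputs in $\Omega$ on which all drives $X_i$ of $\Phi$ are at most $N$. Thus $N$ plays the role of $N_{\mathrm s}$ in [1].

We call $\Phi$ *stable* on $\Omega$ if

$$\tau(r)=\sup_\Omega\max_i\big|\{t\in[0,T]:|X_i(t)-1|\le r\}\big|$$

tends to $0$ as $r\to0$. For one input, this only excludes a potential that reaches its threshold without crossing it. If that event has probability zero, Egorov's theorem shows that $\Phi$ is stable on a set of probability arbitrarily close to one.

### 2.5 Facts from number theory

We write $\{y\}$ for the fractional part of $y$, $\|y\|$ for its distance to the nearest integer, and $f\ll g$ for $f=O(g)$.

- **(F1)** For some $c>0$ and all $y\ge1$, we have $M_1(y):=\sum_{k\le y}\mu(k)/k\ll e^{-c\sqrt{\log y}}$. As $y\to\infty$, the number of primes up to $y$ is $\pi(y)\sim y/\log y$, and an integer up to $y$ has $O(\log y/\log\log y)$ distinct prime factors [17, Chapters 2 and 6].
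- **(F2)** For $0<\operatorname{Re}s<1$, we have $\int_0^\infty\{x\}x^{-s-1}dx=-\zeta(s)/s$. The function $\zeta$ has a zero at $\frac12+i\,14.13\ldots$ [18, (2.1.5) and Chapter 15].
- **(F3)** All non-trivial zeros of $\zeta$ have real part $\frac12$, by the formalised proof of Alpöge with Claude [19]; see [20, Theorem 1.1]. Hence $M(y):=\sum_{k\le y}\mu(k)\ll_\sigma y^\sigma$ for every $\sigma>\frac12$ [18, Section 14.25].

Fact (F3) is used only for the square-root upper bound.

## 3 Results

We first state the cost of replacing one neuron.

**Theorem 1 (Cost of a single spike).** *Let $0<\epsilon\le1/5$.*

1. *For all $N\ge2$, with absolute implied constants,*
$$\log N\ll m_0(N,\epsilon)\ll\epsilon^{-2}\log^{10}(1/\epsilon)\,\log N.$$
*The upper bound is attained with all $\theta_j\ge\exp(-C\log^2(1/\epsilon))$, where $C$ is absolute.*

2. *As $N\to\infty$, we have $m_1(N,\epsilon)\le N^{1/2+o(1)}$. If $0<\lambda\le1$ and $\epsilon\le\sqrt\lambda/100$, then*
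$$m_\lambda(N,\epsilon)=N^{1/2+o(1)}.$$

*Both upper bounds are attained with all $|c_j|\le1$.*

So the cost is governed by the lowest admissible threshold. A population of logarithmic size exists, but for large $N$ it must contain a neuron of relative threshold $O(\epsilon^2)$.

Both the tolerance and the non-integer thresholds are needed. For $\epsilon=0$, the population of [1] is optimal. Indeed, if two populations agree on $[0,N]$, they give the same total weight to every threshold up to $N$, since the smallest exception would produce a jump in their difference. With integer thresholds, (3) forces threshold $1$ to have weight at least $1-\epsilon$. The jump of $G$ at a prime $p\le N$ is at most $2\epsilon$ in modulus, so every such prime needs its own neuron.

**Theorem 2 (Approximate transference principle).** *Let $\Phi$ be a single-spike NN with $n$ neurons and $L$ layers that is stable on $\Omega$, and let $\delta>0$. For every integer $N\ge2$, there is a multi-spike NN $\Psi$ with $L$ layers, obeying the same bound on synaptic weights, whose output is within $\delta$ of that of $\Phi$ on all of $\Omega_N$. It can be chosen to have either*

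1. *at most $Cn\log N$ neurons, each spiking at most $CN$ times on $\Omega_N$, or*
2. *at most $nN^{1/2+o(1)}$ neurons, each spiking at most $N$ times on $\Omega_N$.*

*The constant $C$ and the $o(1)$ depend only on $\delta,T,L,\Lambda$ and $\tau$.*

*Both rates in $N$ are optimal. For $\kappa(t)=t_+$ and $T=1$, there is a one-neuron network $\Phi$, stable on a set $\Omega$, with the following property. Let $\Psi$ be any one-layer multi-spike NN that is within $\delta$ of $\Phi$ on $\Omega_N$, and whose $m$ neurons each spike at most $AN$ times there.*

3. *If $\delta\le1/20$, then $m\gg\log N$, uniformly in $A$.*
4. *If $A$ is fixed and $\delta\le1/(400\sqrt{A+1})$, then $m\ge N^{1/2-o(1)}$.*

**Corollary 1 (Approximation bounds).** *Let $D$ be a Lipschitz decoder, and let $\Psi$ be as in part 1 or 2 of Theorem 2. For every target $F$, every probability measure on $\Omega_N$ and every $p\in[1,\infty]$,*
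$$\|F-D\circ\Psi\|_{L^p(\Omega_N)}\le\|F-D\circ\Phi\|_{L^p(\Omega_N)}+\operatorname{Lip}(D)\,\delta.$$
*The same holds after composition with any encoder taking values in $\Omega_N$.*

**Corollary 2 (Zeros of the zeta function).** *The statement that $m_1(N,\epsilon)\le N^{1/2+o(1)}$ for every fixed $\epsilon>0$ implies the Riemann hypothesis, by an argument that does not use (F3).*

### 3.1 Proofs

We prove the upper bounds of Theorem 1, then its lower bounds, and then pass to networks.

Fix a smooth non-decreasing function $\phi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\phi(x)=\phi_0((x-1)/\epsilon)$. Every population with $|G-\phi|\le\epsilon$ on $[0,N]$ is an emulator.

**Proof idea for the upper bounds.** We represent $\phi$ exactly by a continuum of neurons, indexed by $\xi=1/\theta$, and sample from it. After subtracting its linear part, each neuron contributes a bounded sawtooth, so the sampling error concentrates. One further neuron corrects the linear part.

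**Lemma 1 (Sampling).** *Let $\nu$ be a signed measure with a density on $(0,\Xi)$ and total variation at most $V$. Let $R=N\Xi\ge1$ and $k\in\mathbb N$. There is a sum $\nu'$ of at most $2k$ point masses in $(0,\Xi)$, each of modulus at most $V/k$, with*
$$\sup_{0\le x\le N}\Big|\int\{\xi x\}\,d(\nu'-\nu)(\xi)\Big|\ll\frac Vk\sqrt{\min(k,R)\log(2kR)}.$$

**Proof.** We treat the positive and negative parts separately. After rescaling, we may assume that $\nu\ge0$ has mass $k$. Cut $(0,\Xi)$ into $k$ intervals of mass one. Draw one point from each, independently and according to $\nu$, and let $\nu'$ put unit mass at these points.

For fixed $x\in[0,N]$, the error $\Delta(x)=\int\{\xi x\}\,d(\nu'-\nu)$ is a sum of $k$ independent centred variables. Their ranges have lengths $o_i\le1$. Also $\sum o_i\le2R$, since $2R$ bounds the total variation of $\xi\mapsto\{\xi x\}$. Hence $\sum o_i^2\le2\min(k,R)$, and Hoeffding's inequality gives
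$$\Pr(|\Delta(x)|>s)\le2\exp\big(-s^2/\min(k,R)\big).$$

The function $f(x)=k\Xi x+\int\lfloor\xi x\rfloor\,d\nu$ is continuous and increasing, with $f(0)=0$ and $f(N)\le2kR$. Choose points $0=x_0<\dots<x_J=N$, with $J\le3kR$, between which $f$ increases by at most one. Since $\int\xi\,d\nu'\le k\Xi$, the function $\Delta-f$ is non-increasing. Thus
$$\Delta(x_{i+1})-1\le\Delta(x)\le\Delta(x_i)+1\qquad(x_i\le x\le x_{i+1}).$$
As $\Delta(0)=0$, a union bound over $x_1,\dots,x_J$ with $s^2=\min(k,R)\log(7kR)$ finishes the proof. ∎

**Lemma 2 (A representation of finite mass).** *There is a finite signed measure $\nu$ with a density on $(0,\infty)$ such that*
$$\phi(x)=-\int\{\xi x\}\,d\nu(\xi)\qquad(x\ge0).$$
*For $\Xi=\exp(C\log^2(1/\epsilon))$, with $C$ a large absolute constant, it satisfies $|\nu|((0,\Xi))\ll\log^2\Xi$ and $|\nu|([\Xi,\infty))\le\epsilon/4$.*

**Proof.** Put
$$a(\xi)=2\int\phi'(x)\big(\cos(2\pi\xi x)-1\big)\,dx.$$
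Then $|a(\xi)|\ll\min(1,\xi)$. Differentiating, and integrating by parts twice, gives $|a'(\xi)|\ll\min(1,(\epsilon\xi)^{-2})$. Define $d\nu=b(\xi)\,d\xi/\xi$, where
$$b(\xi)=\sum_{k\ge1}\frac{\mu(k)}k\,a(\xi/k)=\int_0^\xi a'(u)\,M_1(\xi/u)\,du.$$

The first expression gives $|b(\xi)|\ll\log(1+\xi)$, and hence the bound on $(0,\Xi)$. The second gives
$$|\nu|([\Xi,\infty))\le\int_0^\infty|a'(u)|\int_{\max(1,\Xi/u)}^\infty|M_1(y)|\,\frac{dy}y\,du\ll\epsilon^{-1}e^{-c'\sqrt{\log\Xi}}+\epsilon^{-2}\Xi^{-1/2}$$
for some $c'>0$, by (F1) and splitting at $u=\sqrt\Xi$. For large $C$, the tail is therefore at most $\epsilon/4$.

It remains to prove the identity. Since $|a(\xi)|\ll\xi$, the relevant double series converges absolutely, and Möbius inversion gives $\sum_n b(\xi/n)/n=a(\xi)$, with partial sums $O(\xi)$. Set $\psi(x)=\int(\frac12-\{\xi x\})\,d\nu$. This function is continuous for $x>0$ by dominated convergence.

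Let $h\in C_c^\infty(0,\infty)$ have sine transform $\hat h(\xi)=\int_0^\infty h(x)\sin(2\pi\xi x)\,dx$. The series $\sum_n\sin(2\pi ny)/(\pi n)$ converges boundedly to $\frac12-\{y\}$ off the integers. Therefore
$$\int h\psi\,dx=\lim_{K\to\infty}\int_0^\infty\frac{\hat h(\xi)}{\pi\xi}\sum_{n\le K}\frac{b(\xi/n)}n\,d\xi=\int_0^\infty\frac{a(\xi)}{\pi\xi}\,\hat h(\xi)\,d\xi.$$
By integration by parts, the sine transform of $\phi-1$ is $a(\xi)/(4\pi\xi)$. Parseval's identity $\int_0^\infty fh=4\int_0^\infty\hat f\hat h$ now shows that $\psi=\phi-1$ on $(0,\infty)$. Letting $x\downarrow0$ gives $\frac12\nu((0,\infty))=-1$, and the identity follows. ∎

**Proof of the logarithmic upper bound.** Apply Lemma 1 to the restriction of this $\nu$ to $(0,\Xi)$, for which $V\ll\log^4(1/\epsilon)$. Take
$$k=\lceil C'\epsilon^{-2}\log^{10}(1/\epsilon)\log N\rceil.$$
For a large absolute $C'$, the sampling error $O\big(V\sqrt{\log(2kN\Xi)/k}\big)$ is at most $\epsilon/4$, and $V/k\le1$. Together with the tail bound, this gives
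$$\Big|\phi(x)+\int\{\xi x\}\,d\nu'\Big|\le\epsilon/2\qquad(0\le x\le N).$$
At $x=1/\Xi$, this says that $c_0=\Xi^{-1}\int\xi\,d\nu'$ has modulus at most $\epsilon/2$. Hence the population
$$G(x)=\int\lfloor\xi x\rfloor\,d\nu'-c_0\lfloor\Xi x\rfloor=-\int\{\xi x\}\,d\nu'+c_0\{\Xi x\}$$
is within $\epsilon$ of $\phi$ on $[0,N]$. It has at most $2k+1$ neurons, all with relative threshold at least $1/\Xi$. ∎

**Proof of the square-root upper bound.** Fix $\sigma\in(\frac12,1)$. Implied constants may now depend on $\sigma$ and $\epsilon$. The locally finite sum $\Gamma(\theta)=\sum_n\mu(n)\phi(\theta/n)$ is smooth and vanishes for $\theta\le1$. By Möbius inversion,
$$\int_1^\infty\lfloor x/\theta\rfloor\,\Gamma'(\theta)\,d\theta=\sum_{k\ge1}\Gamma(x/k)=\phi(x).$$
With $W(y)=y\phi'(y)$, fact (F3) gives
$$\theta\,\Gamma'(\theta)=\sum_n\mu(n)W(\theta/n)=\int W'(y)M(\theta/y)\,dy\ll\theta^\sigma.$$

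For $K=1,2,4,\dots$ with $K\le N$, let $\nu_K$ be the image of $\Gamma'(\theta)\,d\theta$ on $(K,2K)$ under $\xi=1/\theta$. Apply Lemma 1 to $\nu_K$ with $\Xi=1/K$, $V\ll K^\sigma$ and $k=\lceil N^\sigma\log N\rceil$. Put $\nu=\sum_K\nu_K$ and $\nu'=\sum_K\nu_K'$. On $[0,N]$, we have $\int\lfloor\xi x\rfloor\,d\nu=\phi(x)$ and
$$\Delta(x):=\int\{\xi x\}\,d(\nu'-\nu)\ll\sum_K\frac{K^\sigma}k\sqrt{\frac NK\log N}\ll\frac1{\sqrt{\log N}}.$$

Both measures live on $(0,1)$, so $\Delta(1)=\int\xi\,d(\nu'-\nu)$. Consequently,
$$G(x):=\int\lfloor\xi x\rfloor\,d\nu'-\Delta(1)\lfloor x\rfloor=\phi(x)-\Delta(x)+\Delta(1)\{x\}.$$
For large $N$, this is an emulator with $O(N^\sigma\log^2N)$ neurons, all $\theta_j\ge1$ and all $|c_j|\le1$. For the remaining $N$ we use the population of [1]. Since $\sigma>\frac12$ was arbitrary, the bound follows. It also bounds $m_\lambda$ for $\lambda\le1$. ∎

For use in Theorem 2, we prove both lower bounds under an assumption weaker than (3):

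$$|G-H|\le\epsilon\ \text{ on }[0,N]\setminus(\tfrac34,\tfrac32),\qquad\int_{3/4}^{3/2}|G-H|\,dx\le2\epsilon. \tag{4}$$

Every emulator with $\epsilon\le1/5$ satisfies (4), because $|G-H|\le\epsilon+\mathbf 1_{[1,1+\epsilon)}$.

**Proof of the logarithmic lower bound.** The idea is Dirichlet's pigeonhole argument: a small population repeats its initial firing pattern, and so emits a second effective spike.

Let $G$ satisfy (4) with $\epsilon\le1/5$. For $x\in[\frac12,\frac34]$ and $2\le P\le N-3$,
$$G(x+2)-G(x)\ge\tfrac35>\tfrac25\ge G(x+P+2)-G(x+P). \tag{5}$$
We will choose $x$ and let each neuron $j$ label the real numbers. Whenever two numbers at distance $P$ have the same label, the intervals $(x,x+2]$ and $(x+P,x+P+2]$ will contain equally many multiples of $\theta_j$.

*Neurons with $\theta_j<4$.* The mean of $\log(1/\|y\|)$ over any interval of length at least $1/16$ is at most $17(1+\log2)<29$. Put $r_j=\|x/\theta_j\|\cdot\|(x+2)/\theta_j\|$. By averaging, we can fix $x\in[\frac12,\frac34]$ such that the product of $1/r_j$ over these neurons is at most $e^{58m}$.

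Cut $[0,1)$ into $\lceil1/r_j\rceil\le2/r_j$ equal half-open intervals, and label $y$ by the one containing $\{y/\theta_j\}$. Equal labels give $\|P/\theta_j\|<r_j$. Shifting by $P$ then changes $\lfloor x/\theta_j\rfloor$ and $\lfloor(x+2)/\theta_j\rfloor$ by the same integer.

*Neurons with $\theta_j\ge4$.* Cut the circle $\mathbb R/\theta_j\mathbb Z$ into $\lceil2\theta_j\rceil$ equal half-open arcs. Their length lies in $[\frac49,\frac12]$, so each arc is at distance less than $3$ from at most $14$ others. Label the arcs greedily with $15$ labels, so that distinct arcs with the same label are at distance at least $3$.

Equal labels then imply that the distance from $P$ to $\theta_j\mathbb Z$ is below $\frac12$ or at least $3$. In both cases $(P+\frac12,P+3)$ contains no multiple of $\theta_j$. Neither does $(x,x+2]$.

There are at most $(15e^{58})^m$ vectors of labels. By (5), the even integers in $[0,N-3]$ receive distinct vectors. Thus $(N-3)/2\le(15e^{58})^m$. Since also $m\ge1$, we obtain $m\gg\log N$. ∎

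The square-root lower bound rests on the following lemma.

**Lemma 3 (Sparse Möbius inversion).** *Let $\ell,\omega\in\mathbb N$. Let $\mathcal D$ be a non-empty set of at most $2^\ell$ positive integers with $\max\mathcal D\le R\min\mathcal D$. Suppose that no positive integer up to $R$ has more than $\omega$ distinct prime factors. Let $c:\mathbb N\to\mathbb R$ vanish outside $\mathcal D$, and put $g(y)=\sum_{d\mid y}c(d)$. If $|g(y)|\le1$ whenever $y$ divides an element of $\mathcal D$, then*
$$\sum_{n\in\mathcal D}|c(n)|\le2^\omega\binom{\ell+\omega}{\omega}^2|\mathcal D|.$$

**Proof idea.** The elements of $\mathcal D$ may be huge, so the divisor bound does not help. In fact, a single weight can be as large as $|\mathcal D|-1$. For example, let $n$ be a product of $k$ distinct primes, and take $c(n)=-k$ and $c(n/p)=1$ for each $p\mid n$. We therefore charge each weight to a set of other elements, and show that no element is charged often.

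**Proof.** Write $v_p(d)$ for the exponent of the prime $p$ in $d$, and put $B=\binom{\ell+\omega}\omega$. For a non-empty set $\mathcal A\subseteq\mathcal D$, let $z(\mathcal A)$ be the integer whose exponent at each $p$ is the most frequent value of $v_p$ on $\mathcal A$. Ties go to the smallest value.

Fix $n\in\mathcal D$ and start from $\mathcal A_0=\mathcal D$. As long as $n\ne z(\mathcal A_i)$, let $p_{i+1}$ be the smallest prime at which their exponents differ, and put
$$\mathcal A_{i+1}=\{d\in\mathcal A_i:v_{p_{i+1}}(d)=v_{p_{i+1}}(n)\}.$$
This set contains $n$ and has at most half the size of $\mathcal A_i$. The process therefore stops after $r\le\ell$ steps, with $n=z(\mathcal A_r)$. The primes $p_1,\dots,p_r$ are distinct. Let $Q$ be their product, and define
$$\mathcal B(n)=\{d\in\mathcal D:d\mid n,\ \gcd(n/d,Q)=1\}.$$

*Claim 1: $|c(n)|\le2^\omega B\,|\mathcal B(n)|$.*

Möbius inversion gives
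$$c(n)=\sum_{k\mid n,\ \gcd(k,Q)=1}\mu(k)\,h(n/k),$$
where
$$h(y)=\sum_{q\mid\gcd(y,Q)}\mu(q)\,g(y/q)=\sum_{d\mid y,\ \gcd(y/d,Q)=1}c(d).$$

Let $y\mid n$. In the first formula for $h(y)$, the terms with $q>R$ vanish, because $y/q<\min\mathcal D$. Hence $|h(y)|\le\sum_{i\le\omega}\binom\ell i\le B$.

By the second formula, a term $h(n/k)$ with $\gcd(k,Q)=1$ vanishes unless $k$ divides $n/d$ for some $d\in\mathcal B(n)$. Each $n/d$ is at most $R$, so it has at most $2^\omega$ square-free divisors. This proves the claim.

*Claim 2: each $d\in\mathcal D$ lies in $\mathcal B(n)$ for at most $B$ values of $n$.*

Fix $d$. We identify any such $n$ through questions of the form "does $p$ divide $n/d$?". We maintain the current set $\mathcal A_i$ of the process for $n$, and a set of marked primes known to divide $n/d$. Initially $i=0$ and no prime is marked.

Call $p$ a *candidate* if it is unmarked and $v_p(d)\ne v_p(z(\mathcal A_i))$. If $i<r$, then $p_{i+1}$ is a candidate, because it does not divide $n/d$. So if there is no candidate, then $i=r$, and we have found $n=z(\mathcal A_i)$. Otherwise we ask about the smallest candidate $p$.

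- If $p$ divides $n/d$, we mark it.
- If not, then $v_p(n)=v_p(d)\ne v_p(z(\mathcal A_i))$. Hence $i<r$ and $p_{i+1}\le p$. Since $p_{i+1}$ is a candidate, $p_{i+1}=p$. We can thus compute $\mathcal A_{i+1}$ from $d$, and we move on to it.

There are at most $\omega$ positive and at most $\ell$ negative answers. By Pascal's rule, a binary decision tree with these limits has at most $B$ leaves. Each leaf determines $n$, which proves the claim.

Summing Claim 1 over $n$ and applying Claim 2 gives the lemma. ∎

**Lemma 4 (Each zero forces many neurons).** *Let $\rho$ be a zero of $\zeta$ with real part $\beta\in[\frac12,1)$. Fix $0<\lambda\le1$ and $0<\epsilon<\lambda^\beta/(6|\rho|)$. Then every population that satisfies (4) and has all $\theta_j\ge\lambda$ contains at least $N^{\beta-o(1)}$ neurons.*

**Proof.** Discard thresholds above $N$ and merge equal ones. We may assume that $m<\pi(N/2)$, since otherwise (F1) gives the claim. Put $V=\sum_j|c_j|$. Implied constants may depend on $\rho$, $\lambda$ and $\epsilon$.

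*The total weight is large.* Let $I=\int_0^NG(x)x^{-\rho-1}dx$. Both $G$ and $H$ vanish on $[0,\lambda)$, so (4) gives
$$\Big|I-\frac{1-N^{-\rho}}\rho\Big|\le\frac{\epsilon\lambda^{-\beta}}\beta+2\epsilon\Big(\frac43\Big)^2\le6\epsilon\lambda^{-\beta}<\frac1{|\rho|}.$$
Thus $|I|\gg1$ for large $N$.

On the other hand, $G(x)=\alpha x-\sum_jc_j\{x/\theta_j\}$ for some real $\alpha$. Evaluating at $N$ gives $|\alpha|N\le V+2$. By (F2), the integral of $\{x/\theta_j\}x^{-\rho-1}$ over $(0,\infty)$ is zero. Hence
$$I=\frac{\alpha N^{1-\rho}}{1-\rho}+\sum_jc_j\int_N^\infty\{x/\theta_j\}x^{-\rho-1}dx\ll(V+2)N^{-\beta}.$$
It follows that $V\gg N^\beta$.

*All jumps are small.* The jump of $G$ at $x$ is
$$J(x)=\sum_{j:\,x/\theta_j\in\mathbb N}c_j.$$
By (4), $|J|\le2\epsilon\le1$ on $(0,\frac34]$ and on $(\frac32,N]$. Let $x\in(\frac34,\frac32]$. Since $m<\pi(N/2)$, some prime $p\le N/2$ is not the reduced denominator of any rational number among the $x/\theta_j$. Then $px/\theta_j$ is an integer exactly when $x/\theta_j$ is. So $J(x)=J(px)$, and $px\in(\frac32,N]$. Therefore $|J|\le1$ on all of $(0,N]$.

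*The total weight is at most $mN^{o(1)}$.* Group the thresholds into classes, with two in the same class when their ratio is rational. In one class, write $\theta_j=un_j$ with a real $u>0$ and positive integers $n_j$. If $y$ divides one of the $n_j$, then $uy\le N$. Moreover, $J(uy)=\sum_{n_j\mid y}c_j$, since the other classes do not contribute.

Lemma 3 thus applies to each class with $R=N/\lambda$, $\ell=\lceil\log_2N\rceil$ and $\omega=\lceil C\log N/\log\log N\rceil$, for a suitable constant $C$. Summing over the classes gives
$$V\le m\,2^\omega\Big(\frac{e(\ell+\omega)}\omega\Big)^{2\omega}\le m\exp\Big(O\Big(\frac{\log N\,\log\log\log N}{\log\log N}\Big)\Big).$$
Comparing this with $V\gg N^\beta$ proves the lemma. ∎

**Proof of the square-root lower bound.** Apply Lemma 4 to the zero in (F2), for which $\beta=\frac12$ and $6|\rho|<100$. This completes the proof of Theorem 1. ∎

**Proof of Theorem 2, parts 1 and 2.** For $\epsilon\in(0,\frac15]$, define
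$$e_0=0,\qquad e_l=\epsilon T+\tau(\Lambda e_{l-1}+\epsilon).$$
This sequence is non-decreasing. By stability, $e_L\to0$ as $\epsilon\to0$. Fix $\epsilon$ such that $e_L\le\delta$ and $\Lambda e_L<1$. This choice does not involve $N$.

Take an $(N+1,\epsilon)$-emulator $G$ from the corresponding part of Theorem 1, and replace every neuron of $\Phi$ by a copy of this population. Its $j$th member inherits the connections and delays of the original neuron. Its threshold is multiplied by $\theta_j$ and its outgoing weights by $c_j$. In the last layer, the $c_j$ form the readout. No weight increases in modulus.

The members of a population share one potential without resets. Let $\tilde X$ be the resulting drive, measured relative to the original threshold, and let $X$ be the drive of the original neuron. We show by induction that, on $\Omega_N$ and in layer $l$,
$$\|G(\tilde X)-H(X)\|_{L^1[0,T]}\le e_l.$$

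By (1) and the bounds for earlier layers, $|\tilde X-X|\le\Lambda e_{l-1}<1$ at all times. So $\tilde X<N+1$, and (3) applies. At times when $|X-1|>\Lambda e_{l-1}+\epsilon$, it gives $|G(\tilde X)-H(X)|\le\epsilon$. At all other times it gives the bound $1+\epsilon$. Integrating completes the induction.

Finally, the $j$th member of a population spikes fewer than $(N+1)/\theta_j$ times. The bounds on the numbers of neurons and spikes now follow from Theorem 1. ∎

**Proof of Theorem 2, parts 3 and 4.** Let $\Phi$ be one neuron with threshold $1$ and two undelayed input channels of weights $+1$ and $-1$. Let $\Omega$ consist of all inputs with
$$|\{t:|X(t)-1|\le r\}|\le2\sqrt r\qquad\text{for all }r>0.$$
Then $\Phi$ is stable on $\Omega$. From $\Psi$ we extract a population that satisfies (4).

*Only delayed copies of the neuron matter.* Let neuron $j$ of $\Psi$ have input weights $w_j,w_j'$, delays $d_j,d_j'$, threshold $\vartheta_j$ and readout weight $c_j$. Ignore synapses of weight zero or delay at least $1$, and neurons with no other synapses.

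Adding $k$ spikes at time $0$ to both channels does not change the potential of $\Phi$, so it preserves $\Omega_N$. It adds $kZ_j$ to the potential (1) of neuron $j$, where
$$Z_j(t)=w_j(t-d_j)_++w_j'(t-d_j')_+.$$
Since spike counts are bounded on $\Omega_N$, we have $Z_j\le0$ on $[0,1]$.

Suppose that $Z_j\not\equiv0$, and let $t_0$ be the smallest delay of neuron $j$. Then $Z_j$ has negative slope just after $t_0$ and at most one later kink. So for each $t\in(t_0,1)$ there is $\eta>0$ with $Z_j(s)\le-\eta(s-t_0)$ on $[t_0,t]$. The potential caused by any fixed input is Lipschitz and vanishes up to $t_0$. For large $k$, the neuron is therefore silent up to time $t$.

If $Z_j\equiv0$, then $d_j=d_j'$ and $w_j=-w_j'$. Consider inputs for which the potential of $\Phi$ is non-decreasing, and hence equal to $X$. Neuron $j$ is silent if $w_j<0$. Otherwise it has counting function $\lfloor X(t-d_j)/\theta_j\rfloor$, where $\theta_j=\vartheta_j/w_j$ and $X=0$ at negative times. Let $\mathcal J$ be the set of neurons of this last kind.

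Letting $k\to\infty$, dominated convergence gives, for every such input in $\Omega_N$,
$$\int_0^1\Big|\sum_{j\in\mathcal J}c_j\lfloor X(t-d_j)/\theta_j\rfloor-H(X(t))\Big|\,dt\le\delta.$$
Move the modulus outside the integral and substitute $s=t-d_j$ in the $j$th term. This yields
$$\Big|\int_0^1E_s(X(s))\,ds\Big|\le\delta,\qquad E_s(x):=\sum_{j\in\mathcal J,\ d_j\le1-s}c_j\lfloor x/\theta_j\rfloor-H(x). \tag{6}$$

*Testing each level of the drive.* Let $x\in[0,N]\setminus\{1\}$, and let $0\le s_1\le s_2\le1$ satisfy $s_2-s_1\le\sqrt{|x-1|}$. Consider the staircase that equals $0$ before $s_1$, equals $x$ on $[s_1,s_2)$, and equals $N$ afterwards.

Replace its two jumps by consecutive ramps of integer slope $K\ge2$. The result is a potential of $\Phi$: put $K$ spikes on the first channel where a ramp starts, and $K$ on the second where it ends, omitting spikes after time $1$. For $r<1$, this potential spends time at most $2r/K+\sqrt r\le2\sqrt r$ within distance $r$ of $1$. So the input lies in $\Omega_N$.

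The potential differs from the staircase on a set of measure at most $N/K$. Since $E_s(0)=0$, letting $K\to\infty$ in (6) gives
$$\Big|\int_{s_1}^{s_2}E_s(x)\,ds+\int_{s_2}^1E_s(N)\,ds\Big|\le\delta.$$
Comparing with the case $s_1=s_2$ shows that $|\int_{s_1}^{s_2}E_s(x)\,ds|\le2\delta$.

Now cut $[0,1]$ into $\lceil|x-1|^{-1/2}\rceil$ equal intervals and sum. The population $G(x)=\sum_{j\in\mathcal J}c_j(1-d_j)\lfloor x/\theta_j\rfloor$ satisfies
$$|G(x)-H(x)|=\Big|\int_0^1E_s(x)\,ds\Big|\le2\delta\big\lceil|x-1|^{-1/2}\big\rceil.$$
The right side is at most $4\delta$ outside $(\frac34,\frac32)$. Its integral over that interval is at most $2\delta(\frac34+1+\sqrt2)<8\delta$. Thus (4) holds with $\epsilon=4\delta$, and the logarithmic lower bound gives part 3.

A steep ramp from $0$ to $N$ makes neuron $j\in\mathcal J$ spike $\lfloor N/\theta_j\rfloor$ times. This is at most $AN$, so $\theta_j\ge1/(A+1)$. Lemma 4, with $\lambda=1/(A+1)$ and the zero in (F2), gives part 4. ∎

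**Corollaries.** Corollary 1 follows from the triangle inequality, since the error in Theorem 2 is uniform on $\Omega_N$. For Corollary 2, a non-trivial zero off the critical line would give, by the functional equation, a zero of real part $\beta>\frac12$. Lemma 4 would then give $m_1(N,\epsilon)\ge N^{\beta-o(1)}$ for small $\epsilon$. ∎

## 4 Limitations

We take the reset to be a lasting offset. If it decays with the membrane time constant, as in the usual leaky integrate-and-fire neuron, then (2) no longer describes a population, and our proofs do not apply. The same holds for refractory periods.

The lower bounds concern one feedforward layer that starts at rest and is read out linearly, which is how a postsynaptic neuron sees it. These assumptions matter. An adjustable initial potential would allow the identity $H(x)=\lfloor x\rfloor-\lfloor(x-1)_+\rfloor$, and a nonlinear decoder could discard later spikes. We prove no lower bound for additional layers, or for the lateral connections that [1] permits but does not use. Optimality is shown in $N$, not in the number of neurons $n$ or in the error.

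Unlike the exact construction of [1], Theorem 2 needs stability, and its constants depend on the gain and the depth. The saving therefore applies when $N$ is large because the inputs carry many spikes. It can be lost when $N$ is large only because of large weights between neurons. Finally, the thresholds are found by random sampling and the constants are not optimised, so the exact construction may well be smaller for moderate $N$.
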